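\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[authoryear,square]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=30mm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newenvironment{pf}[1]{\medskip\noindent\textbf{Proof of #1}\par\nopagebreak\smallskip\noindent\ignorespaces}{\hfill$\square$\par\medskip}

\title{Unavoidable Clusters with Unimodal Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The SCAMP algorithm treats a set of rows of a data matrix as a cluster when each of its columns passes the dip test. We ask how large a cluster of this kind must occur in \emph{every} $n\times p$ matrix.

\medskip\noindent
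The answer depends on the parity of $p$. It has order $(\log n)^{4/(p+1)}$ for odd $p$ and order $(\log n/\log\log n)^{4/p}$ for even $p$. We find the leading constant for $p=1$ and for every even $p$. To the same precision, we find the logarithm of the number of components needed to write an arbitrary distribution on $\R^p$ as a mixture in which all component marginals have dip at most $\eps$.

\medskip\noindent
The worst-case order is attained by independent samples from one fixed distribution. For integer data of polynomial range it becomes $(\log n)^2$ in every dimension. As a by-product, we replace the $(\log n)^{1/p}$ bound of Jin and Tomon for simultaneous cups and caps by the exact order.
\end{abstract}

\section{Introduction}

This paper determines the size of the clusters that no data matrix can avoid. The notion of cluster is the one \citet{gfg} introduced for their algorithm SCAMP. We start by describing the question, and we point out related work as it arises.

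\citet{gfg} model data in $\R^p$ by a mixture whose components have unimodal marginals and arbitrary copulas. They assess unimodality with the dip of \citet{hh},
\[
D(F)\equiv\inf_{G}\ \sup_x|F(x)-G(x)|\ .
\]
Here $G$ ranges over the unimodal distribution functions (dfs): those that are convex to the left of some point and concave to its right, with an atom permitted at that point. For a distribution $\nu$ on $\R^p$ we write $D(\nu)$ for the largest of the $p$ marginal dips. The p-value of a sample is the probability that a uniform sample of the same size has at least as large a dip. Throughout, $p$ and $\alpha\in(0,1)$ are fixed.

\begin{defn}[\citet{gfg}]
An \textbf{$\alpha$-$m$-cluster} of a real $n\times p$ matrix is a set of at least $m$ rows on which every column has dip test p-value greater than $\alpha$.
\end{defn}

SCAMP finds such clusters, removes some of them, and searches again among the remaining rows. Those rows have been selected by the earlier rounds, so they need not resemble a sample from the model. It is therefore natural to ask what an arbitrary matrix must contain. The question also has a version for the mixture model.

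\begin{defn}
Let $M_p(n)$ be the largest $m$ such that every real $n\times p$ matrix contains an $\alpha$-$m$-cluster. Let $g_p(\eps)$ be the least $g$ such that every distribution on $\R^p$ is a mixture of $g$ distributions $\nu_1,\ldots,\nu_g$ with $D(\nu_i)\le\eps$ for all $i$.
\end{defn}

We determine the growth of both quantities. If $c_\alpha/\sqrt m$ is the asymptotic critical value of the dip for $m$ observations, the first four cases are
\begin{align*}
M_1(n)&\sim 4c_\alpha^2(\log_2n)^2\ , & M_2(n)&\sim4c_\alpha^2\Big(\frac{\log n}{\log\log n}\Big)^2\ ,\\
M_3(n)&\asymp\log n\ , & M_4(n)&\sim16c_\alpha^2\,\frac{\log n}{\log\log n}\ .
\end{align*}
Thus the power of $\log n$ changes only at every second column.

Questions of this type go back to \citet{es}. A sequence of $n$ distinct reals contains a subsequence of length of order $\log n$ that grows or decays exponentially after a shift, and this order is tight; see \citet{bm} and \citet{at} for the role of such subsequences in Ramsey theory. The closest earlier result is Lemma 12 of \citet{jt}. After transposition, it says that an $n\times p$ matrix without ties has $c(\log n)^{1/p}$ rows on which every column is monotone and is a cup or a cap (these terms are defined in section \ref{s:cup}). Such rows pass the dip test, so their lemma gives clusters of size $c(\log n)^{1/p}$. We know of no better bound in the literature for either problem.

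The proof of \citet{jt} divides each column into dyadic scales. Either some column occupies many scales, in which case it can be eliminated, or one can set a point aside and continue in a smaller set. We use the same kind of alternative. The new point in our existence proof is that whenever nothing can be set aside, \emph{two} columns can be eliminated. We then show that two columns are also enough to create this obstruction, and we control the losses in both directions closely enough for the constants to agree when $p$ is even.

Our extremal matrices are built from binary trees. The contrast between balanced trees and combs, and the use of oppositely ordered combs, are familiar from the maximum agreement subtree problem \citep{mt,blo}. The quantity $g_p(\eps)$ is related to the unimodal category of \citet{bg}, which counts the exactly unimodal summands needed for one given density and was applied to mixture estimation by \citet{hunt}. That number is unbounded already on the line. A positive tolerance in the dip is what makes a universal bound possible.

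\subsection{Outline of Paper}

Section \ref{s:thin} extracts a component of small dip from an arbitrary distribution. Section \ref{s:main} constructs matrices for which this extraction is optimal, and states the two main theorems. Section \ref{s:ex} treats independent samples, rounded data, cups and caps, and SCAMP's own search. The proofs are collected in the appendix.

We put $q\equiv\lceil p/2\rceil$ and
\[
\varphi_p(k)\equiv\begin{cases}k^q&\text{if $p$ is odd,}\\ k^q\log k&\text{if $p$ is even.}\end{cases}
\]
In particular $\varphi_0(k)=\log k$. We will often use the fact that
\begin{equation}\label{e:sum}
\sum_{i=1}^k\varphi_{p-2}(i)\sim\varphi_p(k)/q\qquad(p\ge2)\ .
\end{equation}
Implied constants may depend on $p$, on $\alpha$, and on other parameters declared to be fixed.

\subsection{Summary of Contributions}

\begin{itemize}
\item \textbf{Cluster size.} Theorem \ref{t:cluster} gives the order of $M_p(n)$ for all $p$, with the leading constant for $p=1$ and all even $p$.
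\item \textbf{Number of components.} Theorem \ref{t:mix} does the same for $\log g_p(\eps)$.
\item \textbf{Random data.} Theorem \ref{t:iid} attains the order of $M_p(n)$ almost surely with independent rows.
\item \textbf{Finite precision.} Theorem \ref{t:bits} describes how the answer changes when entries have a limited number of bits.
\item \textbf{Cups and caps.} Theorem \ref{t:cup} gives the exact order in the lemma of \citet{jt}. It improves their bound for every $p\ge2$.
\end{itemize}

\section{Skinny Dipping}\label{s:thin}

Informally, the dip is hard to use in an induction because a subset of a unimodal sample can have any shape. Selecting rows to repair one column may spoil a column that was repaired earlier. We therefore work with a stronger property, which survives selection: no single scale of distance from some centre carries much mass.

All measures are finite Borel measures, and $|\mu|$ is the total mass of $\mu$. A \emph{part} of $\mu$ is a measure $\nu\le\mu$. It is a \emph{$\theta$-part} if also $|\nu|\ge\theta|\mu|$. We write $|I|$ for the length of an interval $I$. A property of measures on $\R$ holds \emph{in coordinate $j$} if it holds for the $j$th marginals. Fix an integer $K\ge2$ and put $C\equiv8K^2$.

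\begin{defn}[Thin and light measures]
A \emph{shell} about $z\in\R$ is a set $\{x:r<|x-z|\le Kr\}$ with $r>0$. A nonzero measure $\nu$ on $\R$ is \emph{$t$-thin} if, for some centre $z$, every shell about $z$ has mass at most $|\nu|/t$. A measure on $\R^p$ is \emph{light} if in each coordinate there is a centre about which every shell has mass at most $1$.
\end{defn}

A $\theta$-part of a $t$-thin measure is $\theta t$-thin, and a light measure of mass $k$ is $k$-thin in every coordinate. If a measure is carried by $[a,b]$, its centre may be taken in $[a,b]$. Indeed, when $z<a$, the intersection of $[a,b]$ with any shell about $a$ lies in a shell about $z$, and the case $z>b$ is symmetric.

Thinness controls the dip. The coefficient $1/2$ below is needed for our leading constants.

\begin{lem}\label{l:thin}
A $t$-thin distribution on $\R$ has dip at most $\big(\frac12+\frac1{K-1}\big)/t$.
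\end{lem}

We build light measures by adding one unit of distant mass at a time.

\begin{defn}[Steps]
For measures $A,B$ on $\R$, say that $A$ \emph{lies outside} $B$ if $B$ is carried by a compact interval $I$, possibly a point, and $A$ is carried by $\{x:\dist(x,I)\ge K|I|\}$. They are \emph{apart} if each lies outside the other. A \emph{$\theta$-step} of a measure $\mu$ on $\R^p$ is a pair $(A,B)$ of $\theta$-parts of $\mu$ such that $A$ lies outside $B$ in every coordinate.
\end{defn}

Both relations are inherited by parts of $A$ and $B$.

\begin{lem}\label{l:add}
Let $(A,B)$ be a step of $\mu$ with $|A|\ge2$. If $B/2$ has a light part of mass $k-1$, then $\mu$ has a light part of mass $k$.
\end{lem}

The next lemma says that separation in one direction is always available. Only thinness can prevent separation in both directions.

\begin{lem}\label{l:sep}
Let $t\ge1$, and let $A,B$ be nonzero measures on $\R$.
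\begin{enumerate}
\item[(a)] There are restrictions of $A$ and $B$ that are $1/C$-parts, one of which lies outside the other.
\item[(b)] Suppose each of $A,B$ is a point mass or is not $t$-thin. Then there are restrictions of $A$ and $B$ that are $1/(Ct)$-parts and are apart.
\item[(c)] Let $\mu\ne0$ be a measure on $\R^p$ and let $J$ be a set of coordinates. Either $\mu$ has two $(Ct)^{-p}$-parts that are apart in every coordinate of $J$, or it has a $(Ct)^{-p}$-part that, in some coordinate of $J$, is $t$-thin and not a point mass.
\end{enumerate}
\end{lem}

It follows that a single thin coordinate cannot obstruct a step: we treat that coordinate last and let (a) decide which part is the outer one. This is the source of the parity effect. The following quantitative form loses only the first power of $R$.

\begin{lem}\label{l:tri}
For $p\ge2$ there is $\gamma=\gamma(p)$ such that, for all $R\ge1$ and $S\ge C$, every nonzero measure on $\R^p$ has at least one of the following:
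\begin{enumerate}
\item[(i)] an $(S^{-\gamma}/R)$-step;
\item[(ii)] an $S^{-\gamma}$-part that is $R$-thin in two coordinates;
\item[(iii)] an $S^{-\gamma}$-part that is $S$-thin in three coordinates.
\end{enumerate}
\end{lem}

A double induction on mass and dimension now produces light parts.

\begin{lem}\label{l:light}
For integers $k\ge1$ there are numbers $N_p(k)$ such that every measure on $\R^p$ of mass at least $N_p(k)$ has a light part of mass $k$. They satisfy $\log N_p(k)=O(\varphi_p(k))$. For even $p$ they satisfy $\log N_p(k)\le(1+o(1))\varphi_p(k)/q!$.
\end{lem}

Together with a separate halving argument on the line, this gives the conclusion of the section.

\begin{prop}\label{p:upper}
There are finite constants $a_p^+$, with $a_1^+=\log2$ and $a_p^+=1/q!$ for even $p$, such that the following holds. For each $\eta>0$ and all sufficiently large integers $k$, every distribution $\mu$ on $\R^p$ admits a distribution $\nu$ with
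\[
D(\nu)\le\frac{1+\eta}{2k}\qquad\text{and}\qquad \mu\ge e^{-(1+\eta)a_p^+\varphi_p(k)}\,\nu\ .
\]
\end{prop}

\section{Unavoidable Clusters with Unimodal Projections}\label{s:main}

We first construct point sets showing that Proposition \ref{p:upper} cannot be improved. We then pass from components to sets of rows and to complete mixtures.

\subsection{Matrices with Only Small Clusters}

Each column will be described by a tree. A \emph{tree on} a finite nonempty set $V$ is a rooted tree with leaf set $V$ in which every internal node has two children. A \emph{clade} is the set of leaves below a node; single leaves are clades.

\begin{defn}[Systems]
A \emph{$p$-system} is a finite nonempty linearly ordered set $V$ with $p$ trees on it. A measure on $V$ is \emph{flat} if no two points, and no two disjoint clades of the same tree, both have mass greater than $1$. The system has \emph{type} $(\kappa,\lambda)$ if every flat measure $\nu$ satisfies the following conditions.
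\begin{enumerate}
\item[(T1)] If every point has mass at most $1$, then $|\nu|\le\kappa$.
\item[(T2)] If a point $v$ has mass greater than $1$, then $\nu\{v':v'<v\}\le\lambda$.
\end{enumerate}
We allow $p=0$ and $\lambda=\infty$.
\end{defn}

To turn a tree into a column, give its root the interval $[0,1]$. Divide the interval of each internal node into $K+2$ equal closed intervals, and give the first and last to its children. Place each leaf at the left endpoint of its interval. Doing this for every tree identifies a $p$-system with a subset of $\R^p$ that has no ties in any coordinate.

\begin{lem}\label{l:embed}
Let $p\ge1$ and $\eps>0$. If a distribution $\nu$ on a $p$-system has $D(\nu)\le\eps$, then $\nu/((2+4/K)\eps)$ is flat.
\end{lem}

We therefore want large systems with small $\kappa$. Given trees on $W_1,\ldots,W_d$, their \emph{composition} is the tree on $W_1\times\cdots\times W_d$ obtained by replacing every leaf of the first tree with a copy of the second, every resulting leaf with a copy of the third, and so on. The \emph{left comb} on an ordered set is the tree whose clades are the singletons and the nonempty initial segments. The \emph{right comb} uses final segments instead.

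\begin{defn}[Products]\label{d:prod}
Let $W_1,\ldots,W_d$ be $(p-2)$-systems and let $s\ge1$ be an integer. Their \emph{$s$-product} is $V=W_1\times\cdots\times W_d$, ordered lexicographically, with the following $p$ trees.
\begin{enumerate}
\item Tree $1$ is the composition of the right combs on $W_1,\ldots,W_d$.
\item For tree $2$, group the factors into consecutive blocks of $s$, the last block possibly shorter. Take the left comb on the lexicographically ordered product of each block, and compose these combs.
\item For $1\le j\le p-2$, tree $j+2$ is the composition of the $j$th trees of the factors.
\end{enumerate}
\end{defn}

A flat measure on $V$ is concentrated near a single path, and the two combs limit the mass that leaves this path on its two sides. When $s=1$, two units can leave at each level. Long blocks reduce this to about one unit, which is the amount that Lemma \ref{l:add} gains in a step. Condition (T2) controls what happens inside an unfinished block.

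\begin{lem}\label{l:prod}
If $W_i$ has type $(\kappa_i,\lambda)$ for each $i$, then the $s$-product has type
\[
\Big(\max_{0\le r<d}\big\{r+r/s+(s-1)\lambda+\kappa_{r+1}\big\},\ \lceil d/s\rceil\Big)\ ,
\]
where $(s-1)\lambda$ is read as $0$ when $s=1$.
\end{lem}

Iterating the product gives systems of the required size.

\begin{lem}\label{l:sys}
There are constants $a_p^->0$, with $a_1^-=\log2$ and $a_p^-=1/q!$ for even $p$, and $p$-systems $V_p(k)$ of type $(k,\lambda_p(k))$ for $k\ge1$, such that
\[
\log|V_p(k)|\ge(1-o(1))\,a_p^-\varphi_p(k)\ .
\]
For even $p$, one can take $\lambda_p(k)$ finite and $o(k)$.
\end{lem}

\begin{prop}\label{p:lower}
For each $\eta\in(0,1)$ and all sufficiently large integers $k$, there is a finite set $V\subset\R^p$, with no ties in any coordinate and with $\log|V|\ge(1-\eta)a_p^-\varphi_p(k)$, such that every distribution $\nu$ on $V$ whose atoms are at most $1/k$ satisfies
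\[
D(\nu)>\frac{1-\eta}{2k}\ .
\]
\end{prop}

\subsection{Cluster Size}

We need one fact about critical values. By Theorem 3 of \citet{hh}, $\sqrt m$ times the dip of $m$ uniform observations converges in distribution to $D(\mathbb B)$, the uniform distance from a Brownian bridge to the functions on $[0,1]$ that are first convex and then concave. This distance is continuous and positively homogeneous. It is almost surely positive, because the bridge is neither convex nor concave on any interval. The bridge has full support among continuous functions vanishing at $0$ and $1$, so $D(\mathbb B)$ has support $[0,\infty)$. It therefore has a unique $(1-\alpha)$-quantile $c_\alpha>0$. For fixed $c<c_\alpha<c'$ and all large $m$, a sample of size $m$ satisfies
\begin{equation}\label{e:crit}
\text{dip}\le c/\sqrt m\ \Longrightarrow\ \text{p-value}>\alpha\ ,\qquad
\text{dip}\ge c'/\sqrt m\ \Longrightarrow\ \text{p-value}<\alpha\ .
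\end{equation}

Applied to an empirical distribution, Proposition \ref{p:upper} gives weights on the rows. A standard discrepancy argument rounds them with negligible error.

\begin{lem}\label{l:round}
Give the rows of an $n\times p$ matrix weights in $[0,1]$ with sum $m\ge2$. There is a set of $m+O(\log^2m)$ rows whose empirical df in each column is uniformly within $O(m^{-1}\log^2m)$ of the weighted df.
\end{lem}

The first theorem answers the question of the introduction.

\begin{thm}\label{t:cluster}
As $n\to\infty$, we have $M_1(n)\sim4c_\alpha^2(\log_2n)^2$. For every $q\ge1$,
\[
M_{2q-1}(n)\asymp(\log n)^{2/q}\qquad\text{and}\qquad
M_{2q}(n)\sim4c_\alpha^2\Big(\frac{q\cdot q!\,\log n}{\log\log n}\Big)^{2/q}\ .
\]
\end{thm}

We write $k_n$ for the solution of $\varphi_p(k_n)=\log n$, so that $M_p(n)\asymp k_n^2$.

\subsection{Number of Components}

The second theorem is the corresponding statement for the mixture model.

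\begin{thm}\label{t:mix}
As $\eps\to0$, we have $\log g_1(\eps)\sim(\log2)/(2\eps)$. For every $q\ge1$,
\[
\log g_{2q-1}(\eps)\asymp\eps^{-q}\qquad\text{and}\qquad
\log g_{2q}(\eps)\sim\frac{\log(1/\eps)}{q!\,(2\eps)^q}\ .
\]
\end{thm}

\section{Examples and Consequences}\label{s:ex}

\subsection{Independent Samples}

The matrices of section \ref{s:main} are designed for a particular $n$. One fixed population gives the same order at all sample sizes.

\begin{thm}\label{t:iid}
There are a distribution on $[0,1]^p$ with continuous marginals and a constant $C_1$ with the following property. Almost surely, for all large $n$, the first $n$ independent draws from it contain no $\alpha$-$m$-cluster with $m>C_1M_p(n)$.
\end{thm}

\subsection{Rounded Data}

Long combs require measurements on very many scales, and recorded data may not have that range. Let $g_p(\eps,b)$ be defined like $g_p(\eps)$, but for distributions on $\{0,\ldots,2^b-1\}^p$.

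\begin{thm}\label{t:bits}
Uniformly over sufficiently small $\eps$ and integers $b\ge1/\eps$,
\[
\log g_p(\eps,b)\asymp\min\big\{\varphi_p(1/\eps),\ \eps^{-1}\log(2+\eps b)\big\}\ .
\]
For each fixed $a\ge3$, the largest cluster guaranteed in an $n\times p$ matrix with integer entries in $[0,n^a]$ has size of order $(\log n)^2$.
\end{thm}

The dependence of the exponent on $p$ in Theorem \ref{t:cluster} thus requires more than polynomial range.

\subsection{Cups and Caps}\label{s:cup}

Following \citet{jt}, a sequence is a \emph{cup} if $x_i+x_l\ge2x_j$ whenever $i<j<l$, and a \emph{cap} if the reverse inequality always holds. A set of rows, kept in their given order, is \emph{cupcap} if every column is monotone and is a cup or a cap.

\begin{thm}\label{t:cup}
The largest cupcap set guaranteed in an $n\times p$ matrix with no ties in any column has size of order $(\log n)^{2/(p+1)}$ for odd $p$, and of order $(\log n/\log\log n)^{2/p}$ for even $p$.
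\end{thm}

Up to constants, the tolerance of the dip test squares this size.

\subsection{An Empty Annotation Forest}

SCAMP generates its candidate clusters by cutting at thresholds, so when $p=1$ they are runs of consecutive observations. No analogue of Theorem \ref{t:cluster} holds for runs. Take a complete binary tree of any depth, placed on the line with $K=2$. Given a run of $m\ge3$ points, choose $r$ with $2^r\le m/3<2^{r+1}$. The run contains two disjoint clades of size $2^r>m/6$, so its dip is at least $1/24$ by Lemma \ref{l:embed}. By \eqref{e:crit}, every run longer than a constant depending on $\alpha$ fails the test. If the minimum cluster size exceeds that constant, the search has no candidates, although clusters of size of order $(\log n)^2$ are present.

\section{Concluding Discussion}

Passing the dip test in every column can always be achieved by selecting rows, up to the size given in Theorem \ref{t:cluster}. The existence of a cluster of at most that size therefore says nothing about how the data were generated. Our results are asymptotic, with $p$ fixed. They do not address the consistency of SCAMP for a given mixture.

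We have not determined the leading constant for odd $p\ge3$. For those dimensions our construction starts from a complete binary tree, which lets comparable amounts of mass leave a path on both sides, so the long blocks of Definition \ref{d:prod} are no longer cheap. It would also be interesting to know the answer when every linear projection of a cluster is required to pass the test.

\appendix
\section{Appendix}

\subsection{Proofs for Section \ref{s:thin}}

\begin{pf}{Lemma \ref{l:thin}}
Let $\nu$ have centre $0$ and put $h=1/t$. We approximate each half-line by a mixture of uniform distributions, as in the representation of \citet{kh}.

For $x\ge0$ let $F_+(x)=\nu(0,x]$. Let $\sigma$ be the part of $\nu$ on $(0,\infty)$ with $\sigma(0,x]=\max\{F_+(x)-h/2,0\}$. The function
\[
H(x)\equiv\int\min(x/y,1)\,\sigma(dy)
\]
is continuous, concave and non-decreasing on $[0,\infty)$, with $H(0)=0$. For $x>0$,
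\[
\sigma(0,x]\le H(x)\le\sigma(0,Kx]+\sum_{i\ge1}K^{-i}\sigma(K^ix,K^{i+1}x]\le\sigma(0,Kx]+\frac h{K-1}\ .
\]
Since $F_+(Kx)\le F_+(x)+h$, it follows that
\[
-\frac h2\le H-F_+\le\frac h2+\frac h{K-1}\ .
\]
Restore the missing mass by setting $H_T(x)=H(x)+(\nu(0,\infty)-|\sigma|)\min(x/T,1)$. The lower bound persists. For $x\le\sqrt T$ we have $H_T-H\le T^{-1/2}$, and for $x\ge\sqrt T$ we have $H_T-F_+\le\nu(\sqrt T,\infty)$. So the upper bound persists up to an error that vanishes as $T\to\infty$.

Do the same on $(-\infty,0)$ and keep the atom of $\nu$ at $0$. The resulting distribution is unimodal with mode $0$, and it gives each open half-line the same mass as $\nu$. Letting $T\to\infty$ proves the bound.
\end{pf}

\begin{pf}{Lemma \ref{l:add}}
Let $\nu\le B/2$ be light with mass $k-1$, and let $A'\le A/2$ have mass $1$. Then $\nu+A'\le\mu$. In a given coordinate, let $I$ be the interval showing that $A$ lies outside $B$, and take the centre $z$ of $\nu$ in $I$. A shell about $z$ that meets $I$ has inner radius less than $|I|$. Its outer radius is then less than $K|I|$, so it has no $A'$-mass. Hence every shell has $(\nu+A')$-mass at most $1$.
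\end{pf}

\begin{pf}{Lemma \ref{l:sep}}
For $0<\beta<1$, a nonzero finite measure has a shortest closed interval carrying at least a fraction $\beta$ of its mass. This follows from tightness and upper semicontinuity.

(a) Let $I$ be a shortest closed interval that carries a fraction at least $1/(4K+4)$ of $A$ or of $B$. By symmetry, suppose it does so for $B$, and restrict $B$ to $I$. If $|I|=0$, keep all of $A$. Otherwise, the points within $K|I|$ of $I$ are covered by $2K+2$ closed intervals shorter than $I$. They carry less than half of $A$, and we restrict $A$ to their complement. Since $4K+4\le C$, this proves (a).

(b) We first show that a measure which is a point mass or is not $t$-thin has two closed intervals, each carrying a fraction at least $\beta=1/(Ct)$, whose distance is at least $3K$ times the length of either.

For a point mass, take the point twice. Otherwise let $I$ be a shortest closed interval carrying a fraction at least $\beta$, and pick $z\in I$. Some shell about $z$, with inner radius $r$, carries a fraction greater than $1/t$. If $r<4K|I|$, this shell is covered by $8K^2=C$ closed intervals shorter than $I$, which is impossible. Thus $|I|\le r/(4K)$. Cut the closure of the shell into $8K(K-1)$ closed intervals of length $r/(4K)$. One of them carries a fraction at least $\beta$, and its distance from $I$ is at least $r-|I|\ge3r/4$. This proves the assertion.

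Choose such a pair for $A$ and one for $B$. By symmetry, suppose that the pair $I_1,I_2$ for $A$ has the larger distance $\rho$. Let $I_3$ be either interval for $B$. All three have length at most $\rho/(3K)$. Since
\[
\rho\le\dist(I_1,I_3)+|I_3|+\dist(I_3,I_2)\ ,
\]
one of $I_1,I_2$ is at distance at least $\rho/3$ from $I_3$. Restrict $A$ to that interval and $B$ to $I_3$.

(c) Start with $A=B=\mu$ and apply (b) in the coordinates of $J$, one after another. If its hypothesis ever fails, the current $A$ or $B$ gives the second alternative.
\end{pf}

\begin{pf}{Lemma \ref{l:tri}}
Put $t_i=S^{(4p+1)^{3-i}}$ for $i=1,2,3$. Let $\mu_0$ be the given measure and let $J_0=\varnothing$. For $i=1,2,3$ in turn, look for a $t_i^{-4p}$-part $\mu_i$ of $\mu_{i-1}$ that is $t_i$-thin in a coordinate outside $J_{i-1}$. If there is one, add that coordinate to form $J_i$. Since $t_{i-1}t_i^{-4p}=t_i$ for $i=2,3$, the measure $\mu_i$ is $t_i$-thin in every coordinate of $J_i$. If all three searches succeed, we have (iii).

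Otherwise, suppose the first failure occurs at $i$. Put $\nu=\mu_{i-1}$, $t=t_i$ and $\delta=t^{-2p}$, so that $\delta\le(Ct)^{-p}$. Relabel the coordinates so that $J_{i-1}\subset\{1,2\}$. No $\delta^2$-part of $\nu$ is $t$-thin in any of the coordinates $3,\ldots,p$.

\emph{Claim.} Let $\nu'$ be a $\delta$-part of $\nu$, let $j\in\{1,2\}$ and let $u\ge1$. Then $\nu'$ has either a $\delta$-part that is $u$-thin in coordinate $j$, or a $\delta/(C^2u)$-step.

By Lemma \ref{l:sep}(c), $\nu'$ has $\delta$-parts $A,B$ that are apart in coordinates $3,\ldots,p$. If neither is $u$-thin in coordinate $j$, apply Lemma \ref{l:sep}(b) in coordinate $j$, and then Lemma \ref{l:sep}(a) in coordinate $3-j$. One of the resulting parts lies outside the other in coordinate $3-j$, and they are apart in every other coordinate. So they form a step in one of their two orders. This proves the claim.

Apply the claim to $\nu$ with $j=1$ and $u=R/\delta$. If it returns a thin part, apply it to that part with $j=2$ and $u=R$. We obtain either a $\delta^2/(C^2R)$-step of $\nu$, or a $\delta^2$-part of $\nu$ that is $R$-thin in coordinates $1$ and $2$. Since $C\le S$, every factor lost in this proof, other than the one factor $R$, is at most a power of $S$ whose exponent depends only on $p$.
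\end{pf}

\begin{pf}{Lemma \ref{l:light}}
With no coordinates there is no condition, so take $N_0(k)=k$. Every measure of mass $1$ is light, so take $N_p(1)=1$. For $p=1$, Lemma \ref{l:sep}(a) with $A=B=\mu$ gives a $1/C$-step. By Lemma \ref{l:add} we may take $N_1(k)=(2C)^{k-1}$.

For $p,k\ge2$, let $R=N_{p-2}(k)$ and $S=\max\{C,N_{p-3}(k)\}$, with $S=C$ when $p=2$. Define
\[
N_p(k)\equiv2RS^{\gamma+1}N_p(k-1)\ .
\]
Apply Lemma \ref{l:tri} to a measure of at least this mass. In case (i), both members of the step have mass at least $2N_p(k-1)\ge2$. Induction on $k$ and Lemma \ref{l:add} finish this case.

In case (ii), the part has mass at least $R$. Scale it down to mass $R$. In its two thin coordinates every shell now has mass at most $1$, and this remains true for all its parts. By induction on $p$, its projection on the other coordinates has a light part of mass $k$. That part has a density at most $1$ with respect to the projection. Multiplying by the same density on $\R^p$ gives the required light part. Case (iii) is identical, with $S$ and three coordinates.

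The recursion gives
\[
\log N_p(k)=\sum_{i=2}^k\Big[\log N_{p-2}(i)+O\big(1+\log N_{p-3}(i)\big)\Big]\ ,
\]
with the last logarithm omitted when $p=2$. By induction the error in the $i$th term is $o(\varphi_{p-2}(i))$. Both estimates now follow from \eqref{e:sum}.
\end{pf}

\begin{pf}{Proposition \ref{p:upper}}
Apply Lemma \ref{l:light} to $N_p(k)\mu$ and normalize the light part. By Lemma \ref{l:thin}, this gives a distribution $\nu\le N_p(k)\mu$ with $D(\nu)\le(\frac12+\frac1{K-1})/k$. For even $p$, fix $K$ with $2/(K-1)\le\eta$. For odd $p\ge3$, take $K=3$ and use $2k$ in place of $k$. It remains to obtain the constant $\log2$ for $p=1$. Let $k\ge2$.

\emph{Construction.} Let $B_0$ be the restriction of $\mu$ to a compact interval $I_0$ of mass at least $1/2$. For $i=1,\ldots,k$, suppose $B_{i-1}$ is carried by $I_{i-1}$. Split it at quantiles, dividing atoms if necessary, into a left part, a middle part and a right part. The two extreme parts each receive a fraction $1/(4k)$. Let $I_i$ be a closed half of the interval between the two quantiles that carries at least half of the middle part. Let $B_i$ be the restriction of the middle part to $I_i$.

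The extreme part next to the discarded half lies on one side of $I_i$, at distance at least $|I_i|$. It has a $1/k$-part $A_i$ carried by a compact interval $J_i\subset I_{i-1}$ on that side, with
\[
|J_i|\le|I_{i-1}|/k\ ,\qquad\dist(J_i,I_i)\ge|I_i|\ .
\]
We have $|B_i|\ge2^{-i-1}(1-\frac1{2k})^i\ge2^{-i-2}$, and therefore $|A_i|\ge2^{-k-3}k^{-2}$. Hence
\[
\nu\equiv\frac1k\sum_{i=1}^k\frac{A_i}{|A_i|}\le2^{k+3}k^2\mu\ .
\]

\emph{The dip.} Let $x_i$ be the endpoint of $J_i$ nearest $I_i$. Insert $x_k,x_{k-1},\ldots,x_1$ into a sorted list in this order. When $x_i$ is inserted, the points already present lie in $I_i$. So $x_i$ can be placed at the end of the list on the side of $J_i$, and it creates a gap of length at least $|I_i|$, which is at least every existing gap. The final list $y_1\le\cdots\le y_k$ thus has gaps that are first non-increasing and then non-decreasing. Add points $y_0$ and $y_{k+1}$, creating two end gaps longer than $|I_0|$.

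Spread mass $1/(2k)$ uniformly on each end gap and mass $1/k$ on each other gap. Gaps of length zero are consecutive and together give one atom. The resulting df $G$ is unimodal.

The interval $J_i$ extends from $x_i$ into a gap created after $x_i$ was inserted. That gap has length at least $|I_{i-1}|$, so $J_i$ occupies at most a fraction $1/k$ of it. Let $F$ be the df of $\nu$, and let $x\in[y_l,y_{l+1})$ have relative position $\theta\in[0,1)$ in that gap. Then $F(x)=l/k$, with two exceptions: it may be up to $1/k$ smaller if $l\ge1$ and $\theta<1/k$, and up to $1/k$ larger if $l<k$ and $\theta\ge1-1/k$. On the other hand, $G(x)=(l-\frac12+\theta)/k$ for $1\le l<k$. On the two end gaps, $G(x)$ equals $\theta/(2k)$ and $1-(1-\theta)/(2k)$ respectively. In each case $|F(x)-G(x)|\le(\frac12+\frac1k)/k$, and outside $[y_0,y_{k+1})$ the two dfs agree.
\end{pf}

\subsection{Proofs for Section \ref{s:main}}

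\begin{pf}{Lemma \ref{l:embed}}
Two disjoint clades of a tree lie below different children of some node. The intervals of these children have a common length $\ell$, and the open gap between them has length $K\ell$ and no mass. Let $\eps'>\eps$, and choose a unimodal df $G$ within $\eps'$ of the relevant marginal. The two distributions differ by at most $2\eps'$ on any interval.

By symmetry, suppose the mode of $G$ is at or to the right of the midpoint of the gap. The open left half of the gap has $G$-mass at most $2\eps'$. Since $G$ has a non-decreasing density to the left of its mode, the left child's interval has $G$-mass at most $(2/K)\cdot2\eps'$. Its $\nu$-mass is then at most $(2+4/K)\eps'$. So the lighter of the two clades has at most this mass. Let $\eps'\downarrow\eps$.
\end{pf}

\begin{pf}{Lemma \ref{l:prod}}
Let $\nu$ be flat on $V$. For a word $u\in W_1\times\cdots\times W_r$, let $[u]$ be the set of its extensions in $V$. Call $u$ \emph{heavy} if $\nu[u]>1$. Every $[u]$ is a clade of tree $1$, so there is at most one heavy word of each length. For a word $w$ of length $i-1<d$, the measure $\nu_w(a)\equiv\nu[wa]$ on $W_i$ is flat. Indeed, at most one word $wa$ is heavy, and disjoint clades in tree $j$ of $W_i$ give disjoint clades in tree $j+2$ of $V$.

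If no word is heavy, then $|\nu|\le1\le\kappa_1$ and we are done. Otherwise let $u$ be the longest heavy word, and let $r$ be its length. All prefixes of $u$ are heavy. We classify points outside $[u]$ by the first place at which they differ from $u$.

\emph{Points after $[u]$.} For each $i\le r$, those whose first difference is at place $i$ form a clade of tree $1$, or the empty set. This set is disjoint from the clade $[u]$, so it has mass at most $1$. The total is at most $r$.

\emph{Points before $[u]$.} Consider a block contained in the first $r$ places, and let $w$ be the prefix of $u$ ending with that block. The points before $[u]$ whose first difference is in the block form a clade of tree $2$, or the empty set. This set is disjoint from $[w]$, which is also a clade of tree $2$. So it has mass at most $1$.

If some point has mass greater than $1$, then $r=d$, and the last paragraph gives (T2) with the bound $\lceil d/s\rceil$. Otherwise $r<d$. There are then $\lfloor r/s\rfloor$ complete blocks and at most $s-1$ further places $i\le r$. For each such place, (T2) applied to $\nu_{u_1\cdots u_{i-1}}$ bounds by $\lambda$ the mass before $[u]$ that first differs there. Finally, $\nu_u$ has no atom greater than $1$, so $\nu[u]\le\kappa_{r+1}$. Adding these bounds proves (T1).
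\end{pf}

\begin{pf}{Lemma \ref{l:sys}}
For bounded $k$ we may use a single point, so assume $k$ is large.

For $p=0$, a set of $L=\lfloor k/\log k\rfloor$ points has type $(L,L)$, and $\log L\sim\varphi_0(k)$.

For $p=1$, take the complete binary tree of depth $k-1$. Consider a flat measure of mass greater than $1$ whose atoms are at most $1$. The nodes of mass greater than $1$ form a path from the root to a node of depth $r\le k-2$. The leaves are covered by the $r$ siblings along this path and the two children of its last node. Each has mass at most $1$, so the type is $(k,\infty)$.

For odd $p\ge3$, put $d=\lfloor k/3\rfloor$ and take the $1$-product of $d$ copies of $V_{p-2}(d)$. By Lemma \ref{l:prod} it satisfies (T1) with $\kappa=3d\le k$. The logarithm of its size is at least a constant times $\varphi_p(k)$.

For even $p\ge2$, let $\lambda=\max\{1,\lambda_{p-2}(1),\ldots,\lambda_{p-2}(k)\}$, which is $o(k)$ by induction. Put
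\[
s=\big\lceil\sqrt{k/\lambda}\,\big\rceil\ ,\qquad e=\lceil k/s+s\lambda\rceil\ ,\qquad d=k-e-1\ .
\]
Then $s\to\infty$ and $e=o(k)$. Take the $s$-product of $W_i=V_{p-2}(k-e-i)$ for $1\le i\le d$. For every $r<d$,
\[
r+r/s+(s-1)\lambda+(k-e-r-1)\le k\ .
\]
So the product has type $(k,\lceil d/s\rceil)$, and $\lceil d/s\rceil=o(k)$. By \eqref{e:sum}, the logarithm of its size is
\[
\sum_{j=1}^{d}\log|V_{p-2}(j)|\ge(1-o(1))\,\frac{\varphi_p(k)}{q\,(q-1)!}\ ,
\]
as required.
\end{pf}

\begin{pf}{Proposition \ref{p:lower}}
Choose $K$ with $2+4/K\le2/(1-\eta)$ and take $V=V_p(k-1)$. If $D(\nu)\le(1-\eta)/(2k)$, then $k\nu$ is flat by Lemma \ref{l:embed}. Its atoms are at most $1$ and its mass is $k$, which contradicts (T1).
\end{pf}

\begin{pf}{Lemma \ref{l:round}}
We use the theorem of \citet{bf} in the following form. Suppose each index belongs to at most $\Delta$ sets of a family, and let $x\in[0,1]^n$. Then some $y\in\{0,1\}^n$ satisfies $|\sum_{i\in E}(y_i-x_i)|\le\Delta$ for every set $E$ of the family.

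Sort the rows by one column, breaking ties arbitrarily. Define the position of a row to be the total weight of the rows before it. Put $e=\lfloor\log_2m\rfloor+1$. For $0\le l\le e$ and each integer $a\ge0$, form the set of rows with position in $[a2^l,(a+1)2^l)$. Do this for every column and apply the theorem with $\Delta=p(e+1)$.

An initial segment of a sorted column is a disjoint union of at most $e+1$ of these sets and a subset of one set with $l=0$. A set with $l=0$ has weight at most $2$, and hence contains at most $2+\Delta$ selected rows. So in every initial segment, including the whole column, the number of selected rows differs from the weight by $O(\log^2m)$. Normalizing proves the lemma.
\end{pf}

\begin{pf}{Theorem \ref{t:cluster}}
Fix a small $\eta>0$ and let $n$ be large.

\emph{Every matrix has a large cluster.} Let $k$ be the largest integer with $(1+\eta)a_p^+\varphi_p(k)\le(1-\eta)\log n$. Apply Proposition \ref{p:upper} to the empirical distribution of the rows. Sharing mass equally among identical rows, we obtain a distribution $\nu$ that gives each row mass at most $n^{-\eta}$. Put $m=\lfloor(1-4\eta)\,4c_\alpha^2k^2\rfloor$. Since $m=O(\log^2n)$, the row weights of $m\nu$ are at most $1$. Lemma \ref{l:round} gives a set of $m'\sim m$ rows whose empirical distribution $\nu'$ satisfies
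\[
\sqrt{m'}\,D(\nu')\le\sqrt{1-4\eta}\,(1+\eta)\,c_\alpha+o(1)\ .
\]
The coefficient of $c_\alpha$ is less than $1$. By \eqref{e:crit}, these rows form an $\alpha$-$m'$-cluster.

\emph{Some matrix has no larger cluster.} Now let $k$ be the least integer with $(1-\eta)a_p^-\varphi_p(k)\ge\log n$. Use as rows $n$ distinct points of the set in Proposition \ref{p:lower}. Any $m\ge(1+4\eta)\,4c_\alpha^2k^2$ of these rows have an empirical distribution $\nu$ with atoms $1/m\le1/k$. Therefore
\[
\sqrt m\,D(\nu)\ge\sqrt{1+4\eta}\,(1-\eta)\,c_\alpha\ .
\]
The coefficient is now greater than $1$, so some column fails the test by \eqref{e:crit}.

For a constant $a>0$, the solution of $a\varphi_p(k)=\log n$ satisfies $k^q=(\log n)/a$ when $p$ is odd, and $k^q\sim q\log n/(a\log\log n)$ when $p$ is even. Substitute the values of $a_p^\pm$ and let $\eta\downarrow0$.
\end{pf}

\begin{pf}{Theorem \ref{t:mix}}
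Fix $\eta\in(0,1)$ and let $\eps$ be small. Put $k=\lceil(1+2\eta)/(2\eps)\rceil$ and $w=e^{-(1+\eta)a_p^+\varphi_p(k)}$. Proposition \ref{p:upper} removes from any nonzero measure a fraction $w$ whose normalization has dip at most $\eps-\eps^2$. Apply it $g=\lceil2w^{-1}\log(1/\eps)\rceil$ times in succession to a distribution $\mu$. This gives
\[
\mu=\sum_{i=1}^g\pi_i\nu_i+r\rho=\sum_{i=1}^g\frac{\pi_i}{1-r}\big((1-r)\nu_i+r\rho\big)\ ,
\]
where $\rho$ is a distribution, $r=(1-w)^g\le\eps^2$, and $\sum_i\pi_i=1-r$. The marginal dfs of $(1-r)\nu_i+r\rho$ are within $r$ of those of $\nu_i$, so their dips are at most $\eps$. Hence $g_p(\eps)\le g$.

Conversely, put $k=\lfloor(1-\eta)/(2\eps)\rfloor$ and let $\mu$ be uniform on the set $V$ of Proposition \ref{p:lower}. In any representation with $g$ components, some component has weight at least $1/g$. It is carried by $V$, and its atoms are at most $g/|V|$. If its dip is at most $\eps$, one of its atoms exceeds $1/k$. Hence $g_p(\eps)>|V|/k$. Take logarithms and let $\eta\downarrow0$.
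\end{pf}

\subsection{Proofs for Section \ref{s:ex}}

\begin{pf}{Theorem \ref{t:iid}}
Take $K=2$. For $p\ge2$, choose $(p-2)$-systems $W_i$ with $\kappa_i=i+1$, with $|W_i|\ge2$, and with $\log|W_i|\ge c\,\varphi_{p-2}(i+1)$ for a constant $c>0$. Lemma \ref{l:sys} provides these for large $i$, and two-point systems serve for the rest. Compose their trees indefinitely, as in Definition \ref{d:prod} with $s=1$. For $p=1$, use $W_i=\{0,1\}$ and the infinite complete binary tree.

An infinite word determines nested intervals in each coordinate, and hence a point of $[0,1]^p$. Choose its letters independently and uniformly. Each coordinate determines the word, so the marginals are continuous.

Let $d$ be least with $\prod_{i\le d}|W_i|\ge n^4$. Then $d=O(k_n)$, by \eqref{e:sum} when $p\ge2$ and directly when $p=1$. The probability that two of the first $n$ words share their first $d$ letters is at most $n^{-2}$. By the Borel--Cantelli lemma, almost surely these prefixes are distinct for all large $n$.

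Consider a cluster of exactly $m$ rows, with $m$ above a sufficiently large constant. By \eqref{e:crit}, its dips are at most $\eps=2c_\alpha/\sqrt m$. Let $\nu$ be the distribution of its prefixes in $W_1\times\cdots\times W_d$. The proof of Lemma \ref{l:embed} uses only the intervals of the nodes and the empty gaps between them, so it shows that $\nu/(4\eps)$ is flat. The atoms of this measure are $1/(4\eps m)\le1$. By Lemma \ref{l:prod}, or by the case $p=1$ of Lemma \ref{l:sys}, its mass $1/(4\eps)$ is at most $3d$. Thus $m=O(d^2)=O(M_p(n))$.
\end{pf}

\begin{pf}{Theorem \ref{t:bits}}
\emph{Finding components.} Let $k\ge1$ be an integer. Take
\[
K=3\ ,\qquad s=\lceil b/k\rceil\ ,\qquad t=2s+2\ ,\qquad\Lambda=2(Ct)^p\ .
\]
For a nonzero measure $\mu$ on the grid, let $\beta_j$ be the least non-negative integer such that the support of its $j$th marginal has diameter less than $2^{s\beta_j}$. Put $\beta(\mu)=\sum_j\beta_j$, which is at most $pk$. We show by induction on $l+\beta(\mu)$ that, if $|\mu|\ge\Lambda^{l+\beta(\mu)}$, then $\mu$ has a light part of mass $l$. For $l=0$ there is nothing to prove.

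Apply Lemma \ref{l:sep}(c) with all $p$ coordinates. The first alternative gives a step whose members have mass at least $2\Lambda^{l-1+\beta(\mu)}$. Induction and Lemma \ref{l:add} then apply. The second alternative gives a part of at least this mass that is $t$-thin in some coordinate $j$, where its support has diameter $\rho\ge1$. Take the centre in the convex hull of this support. The $s+1$ shells with outer radii $\rho,\rho/K,\ldots,\rho/K^s$ carry at most half the mass. What remains has diameter at most $2\rho K^{-s-1}\le2^{-s}\rho$ in coordinate $j$. Its value of $\beta$ is therefore at most $\beta(\mu)-1$, and induction applies again.

Taking $l=k$ and using Lemma \ref{l:thin}, we see that every distribution $\mu$ on the grid satisfies $\mu\ge w\nu$ for some distribution $\nu$, with
\begin{equation}\label{e:bits}
D(\nu)\le1/k\ ,\qquad\log(1/w)=O\big(k\log(2+b/k)\big)\ .
\end{equation}
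For $k=\lceil2/\eps\rceil$, the removal argument of Theorem \ref{t:mix} gives $\log g_p(\eps,b)=O(\eps^{-1}\log(2+\eps b))$. The other upper bound follows from $g_p(\eps,b)\le g_p(\eps)$.

For entries in $[0,n^a]$ we have $b=O(\log n)$. Choosing $k=\lfloor c\log n\rfloor$ with $c>0$ small makes $w\ge n^{-1/2}$ in \eqref{e:bits}. The rounding argument of Theorem \ref{t:cluster}, with $m=\lfloor c_\alpha^2k^2/2\rfloor$, then gives a cluster of size of order $(\log n)^2$.

\emph{Examples.} Take $K=2$. A tree of depth at most $e$ becomes a column of $2e$-bit integers after multiplication by $4^e$. Put $d=\lfloor1/(16\eps)\rfloor$.

For $p\ge2$, restrict $V_{p-2}(d)$ to $L=\min\{|V_{p-2}(d)|,\lfloor8\eps b\rfloor\}$ of its points, deleting empty branches and suppressing nodes with one child. A flat measure on the restriction is flat on the original system, so the type is preserved. Let $V$ be the $1$-product of $d$ copies. Its trees have depth at most $dL$, and $2dL\le b$. For $p=1$, let $V$ be the complete binary tree of depth $d$ and put $L=2$.

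In both cases (T1) holds with $\kappa=3d<1/(4\eps)$. By Lemma \ref{l:embed}, a distribution on $V$ with dip at most $\eps$ has an atom greater than $4\eps$. As in Theorem \ref{t:mix}, it follows that $g_p(\eps,b)>4\eps L^d$. Lemma \ref{l:sys} now gives the stated lower bound.

Finally, take $n$ leaves of the complete binary tree of depth $e=\lceil\log_2n\rceil$, and use this tree in every column. The entries are less than $4n^2\le n^a$. For a cluster of exactly $m$ rows with $m$ large, \eqref{e:crit}, Lemma \ref{l:embed} and (T1) give $\sqrt m/(8c_\alpha)\le e+1$.
\end{pf}

\begin{pf}{Theorem \ref{t:cup}}
By \citet{es}, any $N$ distinct reals contain a monotone subsequence of length at least $\sqrt N$. Applying this $p$ times leaves at least $n^{1/2^p}$ rows on which all columns are monotone. By Lemma \ref{l:light} with $K=2$, the counting measure on these rows has a light part of mass $k\asymp k_n$.

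Delete the at most $p$ rows that equal the centre in some coordinate. Keep the heaviest of the $2^p$ orthants determined by the centres, which has mass at least $(k-p)/2^p$. Repeatedly select a remaining row, with distances $r_1,\ldots,r_p$ from the centres, and delete every row whose distance in some coordinate $j$ lies in $(r_j/2,2r_j]$. Each selection removes mass at most $2p$, so at least $(k-p)/(p2^{p+1})$ rows are selected. In each column they lie on one side of the centre, and their distances from it are monotone and change by a factor of at least $2$ at every term. Each column is therefore a cup or a cap.

Conversely, take $n$ points from Proposition \ref{p:lower} with $\eta=1/2$ and $k=O(k_n)$. A monotone cup or cap of $m\ge2$ points has monotone gaps. Spreading mass $1/(m-1)$ uniformly on each gap gives a unimodal df within $1/m$ of the empirical df. So a cupcap set of $m\ge k$ rows satisfies $1/m>1/(4k)$, that is, $m<4k$.
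\end{pf}

\end{document}
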